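# Competition Versus Monopoly in the Supply of Regulation by EV Charging Stations: Exact Conditions for Log-Concave Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuai, Maillé and Pelov found numerically that two competing charging stations give the grid more regulation than a monopolist, when the users' valuation $\theta$ of charging power is exponential. This paper determines when competition supplies at least the monopoly amount. We allow any number of stations with finite catalogs of charging options, and any log-concave density for $\theta$. The results concern pure Nash equilibria with no price below cost.

Suppose first that costs are nonnegative, that the support of $\theta$ starts at zero, and that users may also differ in independent log-concave attributes, such as location with quadratic travel costs. Then competition supplies at least the monopoly regulation in every market if and only if $\theta$ is exponential. Suppose next that users differ only in $\theta$ and that some do not charge at equilibrium. We obtain the exact worst-case ratio of monopoly to equilibrium regulation. It equals one if and only if the inverse hazard rate is concave, and it can be infinite. For two stations with one option each, it is at most one for nonincreasing densities and at most two in general; the constant two is tight.

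## I. Introduction

An Electric Vehicle (EV) can let its charging power follow the needs of the grid. The grid pays for this *regulation*, while the driver gets a slower and less predictable service. The amount of regulation therefore depends on prices, and competition has two opposite effects on it. Lower prices attract drivers who would not have charged, but they also let other drivers upgrade to fixed-power charging.

The closest work is [1], where a regulation-providing station competes with a fixed-power one. Its authors compute the equilibrium for exponential preferences and compare it numerically with the monopoly of [2]. They observe lower prices, higher welfare and more regulation.

That market is an instance of vertical differentiation [3]. Champsaur and Rochet [4] and Chade and Swinkels [5] characterize price equilibria among multiproduct sellers, and [5] also studies mergers. Johnson and Myatt [6] show that quantity competition can add or remove low-quality products. Armstrong and Vickers [7] identify demands for which monopoly sales are proportional to efficient sales. To our knowledge, none of those works identifies the preferences for which price competition preserves the sales of every product, or the worst loss when it does not.

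In this paper we answer both questions for log-concave preferences. With exponential preferences and nonnegative costs, no option sells less at equilibrium than under monopoly. This holds whoever owns the options, and it survives differentiation by location, an extension proposed in [1]. No other log-concave distribution has the property in that generality. For users who differ in one parameter only, and who do not all charge, we compute the worst loss exactly.

Several tools are borrowed. The shifted virtual valuations below come from screening with type-dependent outside options [4], [5], [8]. Applying Prékopa's theorem [9] to market shares is due to Caplin and Nalebuff [10]. Proposition III.4 is a multiproduct form of a classical $1/e$ bound for one product (see, e.g., [11]).

Section II describes the model and Section III analyzes the game. Section IV compares equilibrium with monopoly, and Section V concludes.

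## II. Model description

### A. Regulation mechanism and incentives

In [1], an EV charges either at a fixed power, or at a default power that is cut or raised on request. We summarize a *charging option* $i\in\{1,\dots,n\}$ by three numbers:

- its quality $q_i>0$, which in [1] is the mean power minus a multiple of its standard deviation;
- its cost $c_i$ per EV, net of regulation rewards;
- the regulation $r_i\ge0$ that it supplies per EV.

We treat these numbers as free parameters. Option $0$, not charging, has zero quality, cost, price and regulation.

Each station has a *catalog* of options, for instance one per default power and charger type. Catalogs may overlap, and each option belongs to at least one.

### B. User preferences

There is a unit mass of users. Each chooses the option maximizing $v_i-p_i$, where $p_i$ is the price, $v_0=0$, and
$$v_i=\theta q_i-d_i(z).$$
Throughout, $\theta$ has a log-concave density $f$, positive exactly on $(\theta_-,\theta_+)$, with $\theta_-$ finite and $\theta_+\le\infty$. We consider two models.

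In the **basic model**, $d_i=0$, qualities are distinct, and costs may have either sign. The market of [1] has two options and exponential $f$.

In the **extended model**, $\theta_-=0$ and $c_i\ge0$. The vector $z$ has any dimension, has a log-concave density, and is independent of $\theta$. The functions $d_1,\dots,d_n$ are convex and nonnegative on its support, and their differences are affine. No difference $v_i-v_j$ with $i\ne j$ is constant. For example, $d_i$ may be the squared distance to a charging site plus a personal cost of power fluctuations.

In both models each $v_i-v_j$ has a density, so ties between distinct options have probability zero.

**Definition II.1.** In the *pricing game*, stations simultaneously post a price for each option in their catalogs, where $+\infty$ withdraws the option. The market price $p_i$ is the lowest posted price, and stations posting it share its buyers equally. Payoffs are profits. An *equilibrium* is a pure Nash equilibrium with no posted price below cost. It is *uncovered* if a positive mass of users do not charge.

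Stations thus choose which default powers to offer together with their prices. If $\theta_-=0$ and costs are positive, every equilibrium is uncovered.

Superscript $E$ refers to an equilibrium, and $M$ to a profit-maximizing owner of all options. Table I collects the notation.

**Table I. Model notations**

| Symbol | Meaning |
|---|---|
| $\alpha_i$, $m_i=p_i-c_i$ | share and margin of option $i$ |
| $\alpha_i^*$ | efficient share, obtained when $p=c$ |
| $\Pi=\sum m_i\alpha_i$ | total profit |
| $Q=\sum r_i\alpha_i$ | total regulation |
| $S(x)=\Pr(\theta>x)$ | survival function |
| $h=S/f$ | inverse hazard rate |
| $\varphi(\theta)=\theta-h(\theta)$ | virtual valuation |
| $\varphi_\sigma=\varphi+\sigma/f$ | shifted virtual valuation, $\sigma\in[0,1]$ |
| $M(\tau)=\Pr(\varphi(\theta)>\tau)$ | survival function of $\varphi(\theta)$ |

Log-concavity makes $S/f$ nonincreasing and $(1-S)/f$ nondecreasing [12]. Hence each $\varphi_\sigma$ has slope at least $1$. If $\theta_+<\infty$, then $h\to0$ there. In all cases $\varphi(\theta)\to\theta_+$ as $\theta\to\theta_+$.

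## III. Analysis of the game

### A. The monopolistic benchmark

We recall the standard solution of the basic model [3], [13]. Let $i(\theta)$ and $u(\theta)$ be a user's choice and utility. Since $u'=q_{i(\theta)}$, integration by parts gives
$$\Pi=\mathbb E\big[\varphi(\theta)q_{i(\theta)}-c_{i(\theta)}\big]-u(\theta_-).\tag{1}$$
The pointwise maximizer has nondecreasing quality, so prices can implement it with $u(\theta_-)=0$. Therefore
$$\alpha_i^M=\big[M(\tau_i^-)-M(\tau_i^+)\big]^+,\tag{2}$$
where
$$\tau_i^-=\max_{q_j<q_i}\frac{c_i-c_j}{q_i-q_j},\qquad \tau_i^+=\min_{q_j>q_i}\frac{c_j-c_i}{q_j-q_i}.$$
The maximum includes option $0$, and an empty minimum is $+\infty$.

### B. Nash equilibrium

**Proposition III.1.** *At an equilibrium of either model, lowering one market price cannot increase $\Pi$.*

Indeed, a station holding the option can make that cut alone. Its own profit does not increase, and the other stations can only lose buyers on whom they earn nonnegative margins.

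**Proposition III.2.** *Consider an uncovered equilibrium of the basic model. Label the options with positive shares $0,\dots,K$ by increasing quality. Let $\theta_k$ be the user indifferent between $k-1$ and $k$, and put*
$$\Delta_k=q_k-q_{k-1},\qquad \tau_k=(c_k-c_{k-1})/\Delta_k.$$

1. *There are $1\ge\sigma_1\ge\dots\ge\sigma_K\ge0$ with $\tau_k=\varphi_{\sigma_k}(\theta_k)$.*
2. *Every option sold by the monopolist has a positive equilibrium share.*

The proof is in Appendix A. The next result builds equilibria with prescribed thresholds.

**Proposition III.3.** *Let $\theta_1<\dots<\theta_K$ lie in $(\theta_-,\theta_+)$, with $S(\theta_1)>\sigma>S(\theta_K)$. There is a basic market with an uncovered equilibrium having these thresholds, in which one station holds options $1,\dots,K-1$, another holds option $K$, and*
$$\tau_k=\varphi_\sigma(\theta_k)\quad(k<K),\qquad \tau_K=\varphi_\sigma(\theta_K)-h(\theta_K).$$

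The proof is in Appendix B.

**Proposition III.4.** *At every equilibrium of the extended model, $\alpha_i^E\ge\alpha_i^*/e$ for all $i\ge1$.*

The proof is in Appendix C.

## IV. Comparison between the Nash equilibrium and the monopoly

Since the $r_i$ are arbitrary, a bound on regulation in every market amounts to a bound on the share of every option.

### A. Users who differ in one parameter

Define
$$\Lambda(f)=\sup_{\substack{0\le\sigma\le1\\ \theta_-<\theta<\theta'<\theta_+}}\frac{M(\varphi_\sigma(\theta))-M(\varphi_\sigma(\theta'))}{S(\theta)-S(\theta')}.\tag{3}$$
Taking $\sigma=0$ shows that $\Lambda(f)\ge1$.

**Proposition IV.1.** *In the basic model, $\Lambda(f)$ is the supremum of $Q^M/Q^E$ over all markets with $Q^M>0$ and all their uncovered equilibria. Markets with two stations and four options give the same supremum.*

**Proposition IV.2.** *For log-concave $f$:*

1. *$\Lambda(f)=1$ if and only if $h$ is concave. When $\theta_+=\infty$, this means that $\theta-\theta_-$ is exponential.*
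2. *If $h$ is not concave, then $Q^E<Q^M$ at an uncovered equilibrium with two stations and three options, of which only the lowest in quality supplies regulation.*
3. *If $f$ is nonincreasing on its support, then $\Lambda(f)\le2$, with equality for some such $f$.*
4. *If $f(\theta)\to0$ as $\theta\downarrow\theta_-$, then $\Lambda(f)=\infty$.*

Both proofs are in Appendix D.

Thus $\Lambda=1$ for exponential, truncated exponential and uniform laws. The half-normal law has $1<\Lambda\le2$, and gamma laws of shape greater than one have $\Lambda=\infty$. Concavity of $h$ says that the monopolist's pass-through rate $1/\varphi'$ does not increase with cost.

### B. Users with other attributes

Our main result removes the bounded distributions from this list.

**Proposition IV.3.** *Let $f$ be log-concave on $(0,\theta_+)$. The following are equivalent.*

1. *$Q^E\ge Q^M$ at every equilibrium of every market of the extended model.*
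2. *$\theta_+=\infty$ and $f$ is exponential.*

*In that case $\alpha_i^E\ge\alpha_i^M=\alpha_i^*/e$ for all $i\ge1$.*

The proof is in Appendix E. The last formula explains the observation in [1]: facing exponential preferences, a monopolist already sells the least that Proposition III.4 permits.

### C. One regulation-providing and one fixed-power station

The market structure of [1] tolerates more distributions.

**Proposition IV.4.** *In the basic model, let two stations hold one option each, with $q_1<q_2$. At every uncovered equilibrium:*

1. *$\alpha_1^E\ge\alpha_1^M/2$, and $1/2$ is the best constant over log-concave densities.*
2. *If $f$ is nonincreasing on its support, then $\alpha_1^E\ge\alpha_1^M$.*
3. *If $f$ is exponential and $\alpha_1^M>0$, then $\alpha_1^E\ge\alpha_1^M+0.55\,\alpha_2^E$.*

The proof is in Appendix F. For mean $0.3$, the data plotted in [1] give $\alpha_1^E\approx0.277$, $\alpha_1^M\approx0.041$ and $\alpha_2^E\approx0.353$. The gain is $0.236$, of which item 3 guarantees $0.194$.

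### D. User welfare

**Proposition IV.5.** *In either model, suppose that $\alpha_i^E\ge\alpha_i^M$ for all $i\ge1$. Then average user utility $U$ and social welfare $U+\Pi$ are at least their monopoly values. In the basic model, every user is at least as well off, and no option sold at equilibrium costs more than under monopoly.*

The proof is in Appendix G.

## V. Conclusion and perspective

Whether competition protects the supply of regulation depends on the distribution of preferences. Among log-concave laws, the guarantee holds in the extended model exactly for the exponential. For uncovered equilibria of the basic model, it holds exactly when the inverse hazard rate is concave.

Our counterexamples come with verified equilibria, but we do not claim that every market has a pure one. We also compare regimes with the same available options. A first stage in which the monopolist and the competitors commit to different catalogs remains to be studied, as do mixed equilibria and rewards that respond to supply.

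## References

[1] W. Shuai, P. Maillé, A. Pelov, "Competition between regulation-providing and fixed-power charging stations for electric vehicles," arXiv, 2016.

[2] W. Shuai, P. Maillé, A. Pelov, "Incentivizing electric vehicles to provide regulation while recharging," *IEEE ISGT Asia*, 2015.

[3] M. Mussa, S. Rosen, "Monopoly and product quality," *J. Econ. Theory* 18, 1978.

[4] P. Champsaur, J.-C. Rochet, "Multiproduct duopolists," *Econometrica* 57, 1989.

[5] H. Chade, J. Swinkels, "Screening in vertical oligopolies," *Econometrica* 89, 2021.

[6] J. Johnson, D. Myatt, "Multiproduct quality competition: fighting brands and product line pruning," *Amer. Econ. Rev.* 93, 2003.

[7] M. Armstrong, J. Vickers, "Multiproduct pricing made simple," *J. Polit. Econ.* 126, 2018.

[8] B. Jullien, "Participation constraints in adverse selection models," *J. Econ. Theory* 93, 2000.

[9] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)* 34, 1973.

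[10] A. Caplin, B. Nalebuff, "Aggregation and imperfect competition: on the existence of equilibrium," *Econometrica* 59, 1991.

[11] J. Hartline, V. Mirrokni, M. Sundararajan, "Optimal marketing strategies over social networks," *WWW*, 2008.

[12] M. Bagnoli, T. Bergstrom, "Log-concave probability and its applications," *Econ. Theory* 26, 2005.

[13] R. Myerson, "Optimal auction design," *Math. Oper. Res.* 6, 1981.

## Appendix A: Proof of Proposition III.2

*Item 1.* The thresholds are interior because the equilibrium is uncovered. Define
$$\sigma_k=S(\theta_k)-f(\theta_k)(\theta_k-\tau_k),\qquad \sigma_{K+1}=0.$$
Then $\tau_k=\varphi_{\sigma_k}(\theta_k)$. Indifference gives $m_k-m_{k-1}=\Delta_k(\theta_k-\tau_k)$.

Cut $p_k$ by a small $\varepsilon$. Its current buyers pay $\varepsilon$ less, its lower threshold falls by $\varepsilon/\Delta_k$, and, if $k<K$, its upper threshold rises by $\varepsilon/\Delta_{k+1}$. So $\Pi$ changes by $\varepsilon(\sigma_{k+1}-\sigma_k)+o(\varepsilon)$. Proposition III.1 gives $\sigma_k\ge\sigma_{k+1}$. Finally, $\sigma_1=S(\theta_1)-f(\theta_1)m_1/q_1\le1$.

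*Item 2.* Suppose that an option with quality $q$ and cost $c$ is sold only by the monopolist. By (2), its slopes satisfy $\tau^-<\tau^+$ and $\tau^-<\theta_+$. Any price at which it attracts buyers is a cut.

If $q_{k-1}<q<q_k$, price it at $p_{k-1}+\theta_k(q-q_{k-1})-\varepsilon$. Users between $\theta_k-\varepsilon/(q-q_{k-1})$ and $\theta_k+\varepsilon/(q_k-q)$ switch to it. The right derivative of $\Pi$ at $\varepsilon=0$ is
$$f(\theta_k)\left(\frac{c_k-c}{q_k-q}-\frac{c-c_{k-1}}{q-q_{k-1}}\right)\ge f(\theta_k)(\tau^+-\tau^-)>0.$$

If $q>q_K$, choose $\eta$ with $\max(\theta_K,\tau^-)<\eta<\theta_+$, where $\theta_0=\theta_-$. At price $p_K+\eta(q-q_K)$, users above $\eta$ switch. The margin on each rises by at least $(q-q_K)(\eta-\tau^-)>0$.

Both cases contradict Proposition III.1. ∎

## Appendix B: Proof of Proposition III.3

Put $t_k=\varphi_\sigma(\theta_k)$. The numbers $\theta_k-t_k=(S(\theta_k)-\sigma)/f(\theta_k)$ change sign once, from positive to negative. Choose $\Delta_k>0$ with $\sum_k\Delta_k(\theta_k-t_k)=0$. All partial sums are then nonnegative. Set
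$$q_k=\sum_{j\le k}\Delta_j,\qquad p_k=\sum_{j\le k}\Delta_j\theta_j,$$
$$c_k=\sum_{j\le k}\Delta_jt_j\quad(k<K),\qquad c_K=p_K-\Delta_Kh(\theta_K).$$
Margins are nonnegative, and the thresholds and cost slopes are as stated.

Let the first station post any prices. Considering all real types, let $x_k$ be the point above which an option of index at least $k$ is chosen. An option $k$ chosen by some real type has price $\sum_{j\le k}\Delta_jx_j$. In particular, $\sum_k\Delta_kx_k=p_K=\sum_k\Delta_kt_k$. The station therefore earns
$$\sum_k\Delta_k(x_k-t_k)S(x_k)=\sum_k\Delta_k(x_k-t_k)\big(S(x_k)-\sigma\big).$$
The function $(x-t_k)(S(x)-\sigma)$ has derivative $f(x)(t_k-\varphi_\sigma(x))$ on the support, $1-\sigma$ below it, and $-\sigma$ above it. It is maximal at $\theta_k$, so the proposed prices are a best response.

Let the second station post $y\ge c_K$, and put $x=(y-p_{K-1})/\Delta_K$. Its buyers have $\theta\ge x$, so it earns at most $\Delta_K(x-\varphi(\theta_K))S(x)$. This bound is maximal at $x=\theta_K$, where it is attained. Prices below cost earn at most zero. ∎

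## Appendix C: Proof of Proposition III.4

Fix $i$ with $\alpha_i^*>0$, and let its price $y$ vary while the others stay at equilibrium. Discard withdrawn options other than $i$; this can only increase its efficient share.

Let $J$ be the user's best option other than $i$, and put
$$X=v_i-v_J+p_J,\qquad G_j(y)=\Pr(J=j,\ X>y).$$
Each $G_j$ is absolutely continuous, since $v_i-v_j$ has a density. The share of $i$ is $a(y)=\sum_jG_j(y)$, and
$$\Pi(y)=\Pi(\infty)+\sum_j(y-c_i-m_j)G_j(y).$$
Both are continuous at $y=\infty$, because $X\le\theta q_i$ and $\theta$ has a finite mean.

The set of $(\theta,z,p)$ for which $i$ is a best option is convex. Prékopa's theorem states that marginals of log-concave functions are log-concave [9]. Hence the share of $i$ is log-concave in the whole price vector.

Move all prices a fraction $s$ of the way to cost. A buyer of $i$ must still prefer it to $J$, which requires $X\ge y-s(y-c_i-m_J)$. Thus
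$$a(y)^{1-s}(\alpha_i^*)^s\le\sum_jG_j\big(y-s(y-c_i-m_j)\big),$$
with equality at $s=0$. For almost every $y$ with $a(y)>0$, differentiating at $s=0$ gives
$$\Pi'(y)=a(y)+\sum_j(y-c_i-m_j)G_j'(y)\le a(y)\left(1-\ln\frac{\alpha_i^*}{a(y)}\right).$$
So $\Pi$ is strictly decreasing where $0<a<\alpha_i^*/e$, and constant where $a=0$.

The other prices are at least their costs, so $a(c_i)\ge\alpha_i^*$. If $a(p_i)<\alpha_i^*/e$, cutting $p_i$ until the share reaches $\alpha_i^*/e$ would increase $\Pi$. This contradicts Proposition III.1. ∎

## Appendix D: Proofs of Propositions IV.1 and IV.2

*Upper bound in Proposition IV.1.* By Proposition III.2, only options sold at equilibrium matter. For $k<K$, we have $\tau_k^-\ge\tau_k=\varphi_{\sigma_k}(\theta_k)$ and $\tau_k^+\le\tau_{k+1}\le\varphi_{\sigma_k}(\theta_{k+1})$. Hence
$$\alpha_k^M\le M(\varphi_{\sigma_k}(\theta_k))-M(\varphi_{\sigma_k}(\theta_{k+1}))\le\Lambda(f)\,\alpha_k^E.$$
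For the last option, $\alpha_K^M\le M(\tau_K)\le M(\varphi(\theta_K))=\alpha_K^E$.

*Lower bound.* By continuity, it suffices to consider $0<\sigma<1$ in (3). Apply Proposition III.3 with $K=4$, $\theta_2=\theta$, $\theta_3=\theta'$, and $\theta_1$ near $\theta_-$. Take $\theta_4$ near enough to $\theta_+$ that $S(\theta_4)<\sigma$ and
$$\varphi_\sigma(\theta_4)-h(\theta_4)>\varphi_\sigma(\theta').\tag{4}$$
This is possible because either $h\to0$ at $\theta_+$, or $h$ stays bounded while $\varphi_\sigma\to\infty$. The cost slopes now increase. By (2), $\alpha_2^M/\alpha_2^E$ is the quotient in (3). Let only option 2 supply regulation. ∎

For Proposition IV.2, put $g=1/f$, which is convex. Primes on functions denote right derivatives. Then $\varphi'=2-Sg'\ge1$ is right-continuous and has locally bounded variation.

The function $\theta\mapsto M(\varphi_\sigma(\theta))$ is locally Lipschitz, and it vanishes where $\varphi_\sigma(\theta)\ge\theta_+$. Elsewhere, define $\eta\ge\theta$ by $\varphi(\eta)=\varphi_\sigma(\theta)$. As $\theta'\downarrow\theta$, the quotient in (3) tends to
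$$\lambda=\frac{g(\theta)\varphi_\sigma'(\theta)}{g(\eta)\varphi'(\eta)}=\frac{g(\theta)\varphi'(\theta)+g'(\theta)\big(\varphi(\eta)-\varphi(\theta)\big)}{g(\eta)\varphi'(\eta)}.\tag{5}$$
By integration, $\Lambda(f)=\sup\lambda$. The product rule gives
$$(1-\lambda)g(\eta)\varphi'(\eta)=\int_{(\theta,\eta]}g\,d\varphi'+\int_\theta^\eta\big(g'(x)-g'(\theta)\big)\varphi'(x)\,dx.\tag{6}$$

*Items 1 and 2.* If $h$ is concave, then $\varphi$ is convex. Both terms in (6) are nonnegative, so $\Lambda(f)=1$.

Conversely, suppose that $\lambda\le1$ whenever $0<\sigma<S(\theta)$. Since $\sigma=f(\theta)(\varphi(\eta)-\varphi(\theta))$, this covers all sufficiently close pairs $\theta<\eta$ in an interior interval $[a,b]$. For those pairs, (6) gives
$$\int_{(\theta,\eta]}g\,d\varphi'\ge-\big(g'(\eta)-g'(\theta)\big)\big(\varphi(\eta)-\varphi(\theta)\big).$$
Sum over a partition of $[a,b]$ and let its mesh tend to zero. The right side tends to zero, so $\int_{(a,b]}g\,d\varphi'\ge0$. As the interval is arbitrary, $\varphi$ is convex.

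Thus, if $h$ is not concave, $\lambda>1$ for some $0<\sigma<S(\theta)$. Apply Proposition III.3 with $K=3$, $\theta_1=\theta$, $\theta_2$ slightly larger, and the last threshold chosen as in (4). Then $\alpha_1^M>\alpha_1^E$. For later use, all costs in this market are positive if $\varphi(\theta)>0$.

When $\theta_+=\infty$, a positive, concave, nonincreasing $h$ is constant. This characterizes the shifted exponential law.

*Item 3.* Here $g'\ge0$. The numerator in (5) equals
$$2g(\theta)+g'(\theta)(\varphi(\eta)-\theta)\le2g(\theta)+g'(\theta)(\eta-\theta)\le2g(\eta),$$
so $\lambda\le2$. For $f\propto\min(1,e^{2-\theta})$ on $(0,\infty)$, the slope $\varphi'$ drops from $2$ to $1$ at $\theta=2$. Taking $\eta=2$ and $\theta\uparrow2$ gives $\lambda=2$.

*Item 4.* Take $\sigma=1$. Since $f$ increases near $\theta_-$, we have $(1-S)/f\le\theta-\theta_-$ there. As $\theta\downarrow\theta_-$, it follows that $\eta$ tends to the interior point $\varphi^{-1}(\theta_-)$. The denominator in (5) stays bounded, while the numerator is at least $g(\theta)\to\infty$. ∎

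## Appendix E: Proof of Proposition IV.3

*Sufficiency.* Let $\theta$ be exponential with mean $\bar\theta$, so that $\varphi(\theta)=\theta-\bar\theta$. Put $d_0=0$. Applying (1) conditionally on $z$ gives
$$\Pi\le\mathbb E\max_{i\ge0}\big[(\theta-\bar\theta)q_i-d_i(z)-c_i\big].$$
The prices $p_i=c_i+\bar\theta q_i$ attain this bound: each user chooses the maximizer, and users with $\theta=0$ have zero utility. Every monopoly optimum therefore has this allocation almost surely.

Users with $\theta<\bar\theta$ do not charge. The others have mass $1/e$, and conditionally on being among them, $(\theta-\bar\theta,z)$ has the law of $(\theta,z)$. Hence $\alpha_i^M=\alpha_i^*/e$, and Proposition III.4 completes this direction.

*Necessity.* Assume statement 1. Fix a point $\eta$ where $f$ is differentiable and $\tau=\varphi(\eta)>0$. Put
$$b=2-\varphi'(\eta)=(\tau-\eta)\,(\ln f)'(\eta)\le1.$$
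Fix an integer $N\ge2$, and let $z$ have density $(N-1)z^{N-2}$ on $[0,1]$. For small $\varepsilon>0$, consider the options
$$(q_1,c_1,d_1)=(1,\tau-\varepsilon,\varepsilon z),\qquad(q_2,c_2,d_2)=(2,2\tau,0).$$
Only option 1 supplies regulation. One station holds it, and two other stations hold option 2.

Write $p_2=2x$, $p_1=x-\varepsilon a$ and $D=(a-z)^+$. Users buy option 1 when $|\theta-x|<\varepsilon D$, and option 2 when $\theta>x+\varepsilon D$. Withdrawing option 1 or taking $a<0$ is equivalent to $a=0$. For $a\in[0,1]$, we have $\mathbb ED=a^N/N$.

*Step 1: competition.* Let both holders of option 2 price at cost, so that $x=\tau$, and let the other station best respond. This is an equilibrium. That station maximizes, over $a\in[0,1]$,
$$\varepsilon(1-a)\,\mathbb E[S(\tau-\varepsilon D)-S(\tau+\varepsilon D)].$$
Divided by $2\varepsilon^2f(\tau)$, this converges uniformly to $(1-a)a^N/N$. Hence, as $\varepsilon\to0$,
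$$\alpha_1^E\sim\frac{2\varepsilon f(\tau)}N\left(\frac N{N+1}\right)^N.\tag{7}$$

*Step 2: monopoly.* Put $R(x)=(x-\tau)S(x)$. This function is unimodal with maximum at $\eta$, and $R''(\eta)=-f(\eta)\varphi'(\eta)<0$. So, for some $\kappa>0$,
$$R(\eta)-R(x)\ge\kappa\min\{(x-\eta)^2,1\}.$$
An optimum exists by continuity on the compact set $\prod_i[c_i,\infty]$, and it earns at least $2R(\eta)$. Withdrawing option 2 earns at most $R(\eta)+\varepsilon$, so $x$ is finite for small $\varepsilon$. Total profit is
$$\Pi=\mathbb E\Big[R(x+\varepsilon D)+R(x-\varepsilon D)+\varepsilon(1-z)\big(S(x-\varepsilon D)-S(x+\varepsilon D)\big)\Big].$$

At an optimum, let $\rho=|x-\eta|+\varepsilon(a-1)^+$. One of the points $x\pm\varepsilon D$ is at distance at least $\rho$ from $\eta$. Also $\varepsilon D\le\rho+\varepsilon$. Therefore $\Pi\ge2R(\eta)$ implies
$$\kappa\min(\rho^2,1)\le\varepsilon\min\{1,\,2\|f\|_\infty(\rho+\varepsilon)\}.$$
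It follows that $\rho=O(\varepsilon)$, so $a$ and $\xi=(x-\eta)/\varepsilon$ stay bounded. Uniformly on bounded sets,
$$\frac{\Pi-2R(\eta)}{\varepsilon^2f(\eta)}\longrightarrow2\,\mathbb E[(1-z)D]-(2-b)\big(\xi^2+\mathbb ED^2\big).$$
The derivative of this limit in $a$ is $2(1-a)\Pr(z<a)-2(1-b)\mathbb ED$. It is negative for $a>1$, and on $(0,1]$ it has the sign of $N-(N+1-b)a$. The unique maximizer is thus $\xi=0$, $a=N/(N+1-b)$. Consequently,
$$\alpha_1^M\sim\frac{2\varepsilon f(\eta)}N\left(\frac N{N+1-b}\right)^N.\tag{8}$$

*Step 3: $\ln f$ is affine.* Compare (7) with (8), and let $N\to\infty$. Statement 1 gives $f(\tau)\ge f(\eta)e^b$, that is,
$$\ln f(\tau)\ge\ln f(\eta)+(\tau-\eta)(\ln f)'(\eta).$$
Concavity gives the reverse inequality, so $\ln f$ is affine on $[\varphi(\eta),\eta]$.

The interiors of these intervals cover $(0,\theta_+)$. Indeed, given $\theta$, take a differentiability point $\eta$ slightly below $\varphi^{-1}(\theta)$. Thus $\ln f$ is affine on the whole support.

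*Step 4: the support is unbounded.* Otherwise $f$ has a positive limit at $\theta_+<\infty$. Take $d_i=zq_i$, with $z$ uniform on $[0,w]$ and $w<\theta_+/2$. This is the basic model with type $\theta-z$, whose density
$$\tilde f(x)=\frac1w\int_x^{x+w}f$$
is log-concave.

At $x_0=\theta_+-w$, the derivative of $\tilde f$ jumps down, and so does that of the virtual valuation $\tilde\varphi$. Since $\tilde f$ decreases after $x_0$, we have $\tilde\varphi(x_0)\ge x_0-w>0$. Formula (5) gives $\lambda>1$ for $\eta=x_0$ and $\theta$ slightly below it. The three-option market of Appendix D then has positive costs and $Q^E<Q^M$, a contradiction.

Hence $\theta_+=\infty$ and $f$ is exponential. ∎

## Appendix F: Proof of Proposition IV.4

Define $\ell(\theta,\sigma)=S(\theta)-M(\varphi_\sigma(\theta))\ge0$. We first show that
$$\ell(\theta,\sigma)\le\min\{\sigma,S(\theta)\}.\tag{9}$$
It suffices to prove $S(\theta)-S(x)\le f(\theta)(\varphi(x)-\varphi(\theta))$ for $x\ge\theta$. If $f(x)\ge f(\theta)$, this follows from $\varphi(x)-\varphi(\theta)\ge h(\theta)-h(x)$. Otherwise, apply that case to the last point $y\in[\theta,x]$ with $f(y)\ge f(\theta)$, and add
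$$S(y)-S(x)\le f(\theta)(x-y)\le f(\theta)(\varphi(x)-\varphi(y)).$$

We may assume $\alpha_1^M>0$, so that option 1 is sold at equilibrium. If option 2 is not sold, Appendix D gives $\alpha_1^M\le\alpha_1^E$, and all three inequalities hold.

Otherwise, put $s_k=S(\theta_k)$ and $\delta=m_1f(\theta_2)/\Delta_2$. The first-order conditions are
$$m_2=\Delta_2h(\theta_2),\qquad m_1f(\theta_1)/q_1+\delta=s_1-s_2=\alpha_1^E.$$
They give $0<\delta<\alpha_1^E$, $\tau_1=\varphi_{s_2+\delta}(\theta_1)$ and $\tau_2=\varphi_\delta(\theta_2)$. By (2),
$$\alpha_1^E-\alpha_1^M=\ell(\theta_1,s_2+\delta)-\ell(\theta_2,\delta).\tag{10}$$

*Item 1.* By (9) and (10), $\alpha_1^M\le\alpha_1^E+\delta\le2\alpha_1^E$.

For tightness, take $f\propto\min(e^{k(\theta-2)},e^{2-\theta})$ on $(0,\infty)$. Apply Proposition III.3 with $K=2$, $\theta_1=1$ and $\theta_2>2$. Since $\tau_1<1=\varphi(2)$,
$$\alpha_1^M\ge S(2)-s_2e^{-\delta/s_2},\qquad\delta=\sigma-s_2.$$
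Let $\sigma\uparrow S(1)$, and then $k\to\infty$. The equilibrium share tends to $a=1-e^{2-\theta_2}$, and the bound tends to $1-(1-a)e^{-a/(1-a)}$. This is asymptotic to $2a$ as $\theta_2\downarrow2$.

*Item 2.* Let $\sigma\le S(\theta)$, $\tau=\varphi_\sigma(\theta)\le\theta$ and $\eta=\varphi^{-1}(\tau)\ge\theta$. As $f$ is nonincreasing,
$$2S(\theta)-\sigma=S(\theta)+f(\theta)(\theta-\tau)\ge S(\eta)+f(\eta)(\eta-\tau)=2S(\eta).$$
Thus $\ell(\theta,\sigma)\ge\sigma/2$. Since $s_2+\delta\le s_1$, the right side of (10) is at least $(s_2+\delta)/2-\min(s_2,\delta)\ge0$.

*Item 3.* Here $\ell(\theta,\sigma)=S(\theta)(1-e^{-\sigma/S(\theta)})$, which increases with $S(\theta)$. Put $\beta=1-1/e$ and $y=\delta/s_2$. Using $s_1\ge s_2+\delta$, the right side of (10) is at least
$$s_2\big(\beta(1+y)-1+e^{-y}\big)\ge s_2\big(\beta(2-\ln\beta)-1\big)>0.55\,s_2.$$
Finally, $s_2=\alpha_2^E$. ∎

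## Appendix G: Proof of Proposition IV.5

Write $W=U+\Pi$. Every option sold by the monopolist is available at equilibrium, and each user could keep her monopoly choice at the equilibrium price. Hence $U^E\ge W^M-\sum_im_i^E\alpha_i^M$, and
$$W^E-W^M\ge\sum_im_i^E(\alpha_i^E-\alpha_i^M)\ge0,$$
where the sums run over options sold at equilibrium. Since $\Pi^E\le\Pi^M$, we also get $U^E\ge U^M$.

In the basic model, chosen quality is nondecreasing in $\theta$. The mass of users above each quality level is at least as large at equilibrium, so almost every user gets at least her monopoly quality. Integrating $u'=q_{i(\theta)}$ from $u^E(\theta_-)\ge0=u^M(\theta_-)$ gives $u^E\ge u^M$. If type $\theta$ buys $i$ at equilibrium, then
$$p_i^E=\theta q_i-u^E(\theta)\le\theta q_i-u^M(\theta)\le p_i^M.\qquad∎$$
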